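# Generalization Bounds based on One Cauchy–Schwarz Inequality and an Application to Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghifam, Negrea, Khisti, Roy, and Dziugaite (2020) bound the generalization error of Langevin dynamics by a sum in which each step is discounted by the error of a hypothesis test. Their proof combines the Donsker–Varadhan formula, Hoeffding's lemma, data processing, and the chain rule for KL divergence. We give a shorter, self-contained proof. After a change of variables that moves the hidden training index into the noise, the bound follows from one application of the Cauchy–Schwarz inequality. The constant and the position of every expectation are preserved, and the bound gains a second-moment factor that is at most one. The same inequality recovers their individual-sample and random-subset bounds. We also give a second proof that uses neither a prior nor a divergence.

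## 1 Introduction

Fix a distribution $\mathcal D$ on a data space $\mathcal Z$, a parameter space $\mathcal W$, and a loss $\ell:\mathcal Z\times\mathcal W\to[0,1]$. A randomized algorithm turns a sample $S\sim\mathcal D^{\otimes n}$ into a parameter $W$. Writing $R_{\mathcal D}$ for the risk and $\hat R_S$ for the empirical risk, we study the *expected generalization error*
$$\mathrm{EGE}=\mathbb E\big[R_{\mathcal D}(W)-\hat R_S(W)\big].$$

Russo and Zou [11] and Xu and Raginsky [14] control this quantity through $I(W;S)$. Steinke and Zakynthinou [12] instead draw a supersample $\tilde Z=(Z_{u,i})\sim\mathcal D^{\otimes(2\times n)}$ and independent uniform indices $U\in\{1,2\}^n$. They train on $S=(Z_{U_i,i})_{i\le n}$ and use $I(W;U\mid\tilde Z)$. Haghifam et al. [5], building on [2, 7], hide only one index $U_J$, where $J$ is uniform on $[n]$ and independent of everything else. Their development leads to a bound for Langevin dynamics (LD), which we take to be their main theorem.

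To state it, let $\tilde\ell$ be a surrogate loss on $\mathcal Z\times\mathbb R^d$. When $U_J=u$, the gradient of the empirical surrogate risk is
$$g_u(w)=\frac1n\Big(\nabla\tilde\ell(Z_{u,J},w)+\sum_{i\ne J}\nabla\tilde\ell(Z_{U_i,i},w)\Big).$$
Given step sizes $\eta_t>0$ and inverse temperatures $\beta_t>0$, LD outputs $W=W_T$, where
$$W_{t+1}=W_t-\eta_t\,g_{U_J}(W_t)+\sigma_t\varepsilon_t,\qquad \sigma_t=\sqrt{2\eta_t/\beta_t}. \tag{1}$$
The initial point $W_0$ and the vectors $\varepsilon_t\sim\mathcal N(0,\mathbb I_d)$ are independent of each other and of $(\tilde Z,U,J)$. Put
$$\zeta_t=\nabla\tilde\ell(Z_{1,J},W_t)-\nabla\tilde\ell(Z_{2,J},W_t),\qquad
Y_{t,u}=\sum_{i=0}^{t-1}\frac{\beta_i}{4\eta_i}\|W_{i+1}-W_i+\eta_i g_u(W_i)\|^2 .$$

**Theorem 1.1** ([5, Thm. 4.2]). *With the infimum taken over measurable $\theta:\mathbb R\to[0,1]$,*
$$\mathrm{EGE}\le\frac1{n\sqrt2}\inf_\theta\;\mathbb E\sqrt{\sum_{t=0}^{T-1}\mathbb E\Big[\beta_t\eta_t\|\zeta_t\|^2\big(\mathbb 1\{U_J=1\}-\theta(Y_{t,2}-Y_{t,1})\big)^2\,\Big|\,\tilde Z,U,J\Big]}.$$

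The average over $U_J$ is outside the square root, which makes the bound stronger than a direct mutual information estimate. Rodríguez-Gálvez et al. [9] note that their general framework does not reach bounds of this form, and they reuse the proof of [5] to treat minibatches. The same authors later derived KL bounds from total variation and Pinsker's inequality [10, Cor. 4]. Combining that work with the second half of the proof in [5] is the shortest route to Theorem 1.1 that we know from the literature. The three routes compare as follows.

| Task | Proof in [5] | Using [10] | This paper |
|---|---|---|---|
| Bound the error by a divergence | Donsker–Varadhan, Hoeffding, optimization of a parameter | Total variation, triangle inequality, Pinsker | One elementary integral and Cauchy–Schwarz |
| Pass from $W_T$ to the trajectory | Data processing | Data processing | Write $W_T$ as a function of shifted noise |
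| Evaluate the divergence | Chain rule, stepwise prior and posterior, Gaussian KL formula | As in [5] | Expand a square |

### 1.1 Contributions

1. We prove Theorem 1.1 without quoting any result from information theory. The entire proof consists of Eq. (2), Appendix A, and Appendix C. Its ingredients are classical and are credited where they appear. The simplification lies in needing fewer steps, so the saving is smaller for a reader who takes Pinsker's inequality and the chain rule for granted.
2. The same proof gives a stronger statement (Theorem 4.1). The bound is two-sided, allows any predictor of $U_J$ from the past, and scales with the second moment of the loss difference.
3. We obtain Theorems 3.1, 3.4, and 3.7 of [5], which have separate proofs there, from a single statement (Theorem 3.1).
4. We give a second, slightly longer proof of Theorem 1.1 that dispenses with the prior and the KL divergence altogether (Proposition 4.4). We have not seen this argument elsewhere.

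### 1.2 Definitions and Notation

We write $\mathbb E^X$ and $\mathbb P^X[\,\cdot\,]$ for conditional expectation and conditional law given $X$, and $I^X$ for mutual information computed under the conditional law. All maps are measurable and, as in [5], conditional laws are taken to be regular. We abbreviate $P[f]=\int f\,\mathrm dP$. If $Q$ has density $q$ with respect to $P$, then $\mathrm{KL}(Q\|P)=Q[\log q]$. Otherwise the divergence is infinite.

Define the *loss difference*
$$\Delta(w)=\ell(Z_{1,J},w)-\ell(Z_{2,J},w)\in[-1,1].$$
The point $Z_{U_J,J}$ is a uniformly chosen training point, while $Z_{3-U_J,J}$ has law $\mathcal D$ and is independent of $W$. Hence
$$\mathrm{EGE}=\mathbb E\big[(-1)^{U_J}\Delta(W)\big]. \tag{2}$$

## 2 Connections between KL Divergence and Second Moments

Twice the KL divergence is exactly a squared $L^2$ norm, once we integrate along the segment from $P$ to $Q$. Cauchy–Schwarz then gives the following lemma, proved in Appendix A.

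**Lemma 2.1.** *If $\mathrm{KL}(Q\|P)<\infty$ and $f$ is bounded, then*
$$\big(Q[f]-P[f]\big)^2\le\Big(\tfrac13Q[f^2]+\tfrac23P[f^2]\Big)\cdot2\,\mathrm{KL}(Q\|P).$$

This is a weighted form of Pinsker's inequality, and we claim no novelty for it. The method is that of Bolley and Villani [1]. Nishiyama and Sason [8, Cor. 2 and Prop. 1] discuss the underlying integral identity and derive Pinsker's inequality from it.

## 3 Bounds based on a Single Hidden Index

We first record what Lemma 2.1 gives for an arbitrary algorithm. Section 4 does not rely on these results, whose proofs are in Appendix B.

**Theorem 3.1.** *Let $G$ be a random element that determines $(\tilde Z,J)$ and is independent of $U_J$. Let $Q=\mathbb P^{G,U_J}[W]$, and let $P$ be any random probability measure on $\mathcal W$ determined by $G$. Then*
$$|\mathrm{EGE}|\le\mathbb E\sqrt{2\,\mathrm{KL}(Q\|P)}.$$

The choice $G=(\tilde Z,U_{J^c},J)$ gives [5, Thm. 3.7]. The choice $G=(\tilde Z,J)$ gives [5, Thms. 3.4 and 3.1], in the following form.

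**Corollary 3.2.** *Let $K$ be a uniformly random subset of $[n]$ of size $m\ge1$, independent of $(\tilde Z,U,W)$. Then*
$$|\mathrm{EGE}|\le\frac1n\sum_{i=1}^n\mathbb E\sqrt{2I^{\tilde Z}(W;U_i)}\le\mathbb E\sqrt{\frac{2I^{\tilde Z}(W;U_K\mid K)}m}.$$

*Remark 3.3.* The proof of [5, Thm. 3.7] applies Hoeffding's lemma to $(-1)^{U_J}\Delta$ under $P$ with $U_J$ fixed, although this function is centered only after averaging over $U_J$. The resulting almost sure bound $(-1)^{U_J}Q[\Delta]\le\sqrt{2\,\mathrm{KL}(Q\|P)}$ can fail: take an algorithm that ignores its data, with $P=Q$ and $Q[\Delta]\neq0$ with positive probability. The theorem itself is unaffected. Subtracting $P[\Delta]$, as we do, repairs the step.

## 4 Generalization Bounds for Langevin Dynamics

From now on $G=(\tilde Z,U_{J^c},J)$, so conditioning on $(G,U_J)$ is the same as conditioning on $(\tilde Z,U,J)$. Let $B=\mathbb 1\{U_J=1\}$. Let $\theta_t=\theta_t(G,W_{0:t})$ be any real-valued prediction of $B$, such as $\theta(Y_{t,2}-Y_{t,1})$. Define
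$$a_t=\frac{\eta_t}{n\sigma_t}(\theta_t-B)\,\zeta_t,\qquad
A=\mathbb E^{G,U_J}\sum_{t<T}\|a_t\|^2=\frac1{2n^2}\sum_{t<T}\mathbb E^{G,U_J}\big[\beta_t\eta_t\|\zeta_t\|^2(B-\theta_t)^2\big]. \tag{3}$$
Theorem 1.1 asserts that $\mathrm{EGE}\le\mathbb E\sqrt A$ whenever $\theta_t=\theta(Y_{t,2}-Y_{t,1})$.

### 4.1 Bounding Generalization Error via a Change of Variables

For a starting point $w_0$ and inputs $x=(x_0,\dots,x_{T-1})$, let $F(w_0,x)=w_T$ be the output of the recursion
$$w_{t+1}=w_t-\eta_t\big(\theta_t\,g_1(w_t)+(1-\theta_t)\,g_2(w_t)\big)+\sigma_tx_t,\qquad\theta_t=\theta_t(G,w_{0:t}). \tag{4}$$
The map $F$ depends on $G$ but not on $U_J$. With inputs $\varepsilon_t+a_t$, it reproduces LD exactly. With inputs $\varepsilon_t$, it produces a point $W'=F(W_0,\varepsilon)$ that contributes nothing to (2). It therefore suffices to compare one fixed function at Gaussian noise and at shifted Gaussian noise. Appendix C carries this out.

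**Theorem 4.1.** *Let $V=\mathbb E^{G,U_J}\big[\frac13\Delta(W_T)^2+\frac23\Delta(W')^2\big]$, and read $VA$ as $\infty$ when $A=\infty$. Then*
$$|\mathrm{EGE}|\le\mathbb E\sqrt{VA}\le\mathbb E\sqrt A .$$
*In particular, Theorem 1.1 holds.*

*Remark 4.2.* The law of $W'$ is the prior of [5], and the idea of predicting $U_J$ from the trajectory is theirs. Absorbing a difference of drifts into the noise is the Girsanov device familiar from generalized couplings; see [3, Thm. A.2]. Here it lets us work with a standard Gaussian reference law, so the laws of the iterates never have to be written down.

*Remark 4.3.* Since $\Delta(w)^2\le\ell(Z_{1,J},w)+\ell(Z_{2,J},w)$, the factor $V$ is small when $W_T$ and $W'$ have small loss. Wang and Mao [13] obtain a similar factor in bounds based on loss-difference mutual information.

### 4.2 Removing the Prior and the Divergence

Fix $G$. Let $\mathbb E_u$ denote expectation given $G$ and $U_J=u$, and let $A_u$ be the corresponding value of $A$.

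**Proposition 4.4.** *For every function $f$ of $W_{0:T}$ with $|f|\le1$,*
$$|\mathbb E_1f-\mathbb E_2f|\le\sqrt{A_1}+\sqrt{A_2}.$$

This also proves Theorem 1.1. Indeed, (2) reads $\mathrm{EGE}=\frac12\mathbb E[\mathbb E_2\Delta(W_T)-\mathbb E_1\Delta(W_T)]$, while $\mathbb E\sqrt A=\frac12\mathbb E[\sqrt{A_1}+\sqrt{A_2}]$.

The proof, in Appendix D, follows only the variance of the posterior probability that $U_J=1$. Its one-step formula is the binary case of the derivative of the minimum mean-square error in Gaussian noise [4], which we rederive. To keep $U_J$ outside the square root, we give it a bias between $\frac13$ and $\frac23$. These two weights also occur in Kemperman's proof of Pinsker's inequality [6].

## A Proof for Section 2

*Proof of Lemma 2.1.* Let $q=\mathrm dQ/\mathrm dP$ and $r=1+s(q-1)$, which is positive for $0\le s<1$. Since $(1-s)(q-1)=q-r$,
$$\int_0^1(1-s)\frac{(q-1)^2}{r}\,\mathrm ds=\int_0^1(q-1)\Big(\frac qr-1\Big)\mathrm ds=q\log q-q+1 .$$
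Apply Cauchy–Schwarz under the probability measure $\mu=2(1-s)\,\mathrm ds\otimes P$:
$$\big(Q[f]-P[f]\big)^2=\mu\big[f\,(q-1)\big]^2\le\mu\big[f^2r\big]\;\mu\Big[\frac{(q-1)^2}r\Big].$$
The variable $s$ has mean $\frac13$ under $\mu$, so the first factor is $\frac13Q[f^2]+\frac23P[f^2]$. By the first display and $P[q]=1$, the second factor is $2\,\mathrm{KL}(Q\|P)$. ∎

## B Proofs for Section 3

*Proof of Theorem 3.1.* The number $P[\Delta]$ is determined by $G$, so it is independent of the fair sign $(-1)^{U_J}$. By (2),
$$\mathrm{EGE}=\mathbb E\big[(-1)^{U_J}\big(Q[\Delta]-P[\Delta]\big)\big].$$
Apply Lemma 2.1, with $|\Delta|\le1$, wherever the divergence is finite. ∎

*Proof of Corollary 3.2.* Write $I_i=I^{\tilde Z}(W;U_i)$. Take $G=(\tilde Z,J)$ and $P=\mathbb P^G[W]$, so that $\mathbb E^G\,\mathrm{KL}(Q\|P)=I_J$. Theorem 3.1 and Jensen's inequality give the first bound.

For a fixed set $k$ of size $m$, subadditivity of entropy under the conditional law given $\tilde Z$ yields
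$$I^{\tilde Z}(W;U_k)=m\log2-H^{\tilde Z}(U_k\mid W)\ge\sum_{i\in k}\big(\log 2-H^{\tilde Z}(U_i\mid W)\big)=\sum_{i\in k}I_i .$$
Averaging over $k$ gives $\frac1n\sum_iI_i\le\frac1mI^{\tilde Z}(W;U_K\mid K)$. Concavity of the square root gives the second bound. ∎

## C Proof for Section 4.1

*Proof of Theorems 4.1 and 1.1.* Put $\xi_t=\varepsilon_t+a_t$. Since $g_1(W_t)-g_2(W_t)=\zeta_t/n$, the update (1) is the recursion (4) with inputs $\xi_t$. Thus $W_T=F(W_0,\xi)$, and $W_{0:t}$ is a function of $(G,W_0,\xi_{0:t-1})$. The pair $(G,W')$ is independent of $U_J$, so (2) gives
$$\mathrm{EGE}=\mathbb E\Big[(-1)^{U_J}\,\mathbb E^{G,U_J}\big[f(W_0,\xi)-f(W_0,\varepsilon)\big]\Big],\qquad f=\Delta\circ F. \tag{5}$$

Fix a value of $(G,U_J)$ with $A<\infty$. Let $Q$ and $P$ be the laws of $(W_0,\xi)$ and $(W_0,\varepsilon)$. Given $(W_0,\xi_{0:t-1})$, the vector $a_t$ is known and $\xi_t\sim\mathcal N(a_t,\mathbb I_d)$. Dividing the Gaussian densities shows that $q=\mathrm dQ/\mathrm dP$ exists and satisfies
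$$2\log q(W_0,\xi)=\sum_{t<T}\big(\|\xi_t\|^2-\|\xi_t-a_t\|^2\big)=\sum_{t<T}\big(\|a_t\|^2+2\langle a_t,\varepsilon_t\rangle\big).$$
Each $a_t$ is square integrable and independent of $\varepsilon_t$, so the cross terms have mean zero. Hence $2\,\mathrm{KL}(Q\|P)=A$.

By Lemma 2.1, the inner expectation in (5) is at most $\sqrt{VA}$ in absolute value. This holds trivially where $A=\infty$. Since $V\le1$, Theorem 4.1 follows. Taking $\theta_t=\theta(Y_{t,2}-Y_{t,1})$ in (3), and then the infimum over $\theta$, gives Theorem 1.1. ∎

## D Proof for Section 4.2

*Proof of Proposition 4.4.* Assume $A_1,A_2<\infty$. Fix $\lambda\in(0,1)$, put $s=(2-\lambda)/3$, and work under $\bar{\mathbb E}=s\,\mathbb E_1+(1-s)\,\mathbb E_2$. Let $\pi_t=\bar{\mathbb E}[B\mid W_{0:t}]\in(0,1)$, so that $\pi_0=s$. Since $|f|\le1$,
$$s^2(1-s)^2(\mathbb E_1f-\mathbb E_2f)^2=\big(\bar{\mathbb E}[(\pi_T-s)f]\big)^2\le\bar{\mathbb E}\pi_T^2-s^2=\sum_{t<T}\bar{\mathbb E}\big[\pi_{t+1}^2-\pi_t^2\big]. \tag{6}$$

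Condition on $W_{0:t}$ and write $\mathbb E'$ for the resulting expectation. The two possible laws of $W_{t+1}/\sigma_t$ are Gaussians with identity covariance whose means are $\rho=\eta_t\|\zeta_t\|/(n\sigma_t)$ apart. Only the coordinate along their difference is informative. Hence $\pi_{t+1}$ is distributed as $\pi(\rho)$, where
$$\pi(r)=\mathbb E'[B\mid rB+N]$$
and $N\sim\mathcal N(0,1)$ is independent of $B$.

Let $h(v)=1/(1+e^{-v})$ and choose $c$ with $h(c)=\pi_t$. By Bayes' rule, $\pi(r)=h(c+rN+r^2/2)$ on $\{B=1\}$. Also $\mathbb E'[B\,\psi(\pi(r))]=\mathbb E'[\pi(r)\psi(\pi(r))]$ for bounded $\psi$. In particular, $\mathbb E'\pi(r)^2=\pi_t\,\mathbb E\,h(c+rN+r^2/2)$. The derivatives $h'$ and $h''$ are bounded, and $h'+h''=2h(1-h)^2$. Differentiating in $r$ and integrating by parts in $N$ gives
$$\frac{\mathrm d}{\mathrm dr}\mathbb E'\pi(r)^2=\pi_t\,\mathbb E[(N+r)h']=r\pi_t\,\mathbb E[h''+h']=2r\,\mathbb E'\big[\pi(r)^2(1-\pi(r))^2\big], \tag{7}$$
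where $h'$ and $h''$ are evaluated at $c+rN+r^2/2$.

Put $x=\pi(r)/s$, $y=(1-\pi(r))/(1-s)$, and $z=(1-\lambda)x+\lambda y$. Our choice of $s$ makes $x+y+z=3$, so $xyz\le1$ by the AM–GM inequality. Cauchy–Schwarz, applied to $xy=(1-\theta_t)xy+\theta_txy$, yields
$$(xy)^2\le\Big(\frac{x(1-\theta_t)^2}\lambda+\frac{y\,\theta_t^2}{1-\lambda}\Big)\,xyz\le\frac{x(1-\theta_t)^2}\lambda+\frac{y\,\theta_t^2}{1-\lambda}.$$

Insert this into (7) and integrate over $r\in[0,\rho]$. Since $\pi(0)=\pi_t$, $\mathbb E'\pi(r)=\mathbb E'B$, and $\|a_t\|^2=\rho^2(B-\theta_t)^2$, we obtain
$$\mathbb E'\big[\pi_{t+1}^2-\pi_t^2\big]\le s^2(1-s)^2\;\mathbb E'\Big[\|a_t\|^2\Big(\frac B{s\lambda}+\frac{1-B}{(1-s)(1-\lambda)}\Big)\Big].$$
Summing in (6) gives
$$(\mathbb E_1f-\mathbb E_2f)^2\le \frac{A_1}{\lambda}+\frac{A_2}{1-\lambda}.$$
The infimum of the right side over $\lambda\in(0,1)$ is $(\sqrt{A_1}+\sqrt{A_2})^2$. ∎
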